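# Geometric Mixing without Rank Conditions in Nonparametric Multivariate VARCH-Models and Other Lipschitz Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper shows that the strictly stationary solution of $X(t)=F(X(t-1),\xi(t))$ in $\mathbb R^d$ is geometrically $\beta$-mixing provided $F$ is locally Lipschitz, polynomially bounded and contractive on average, and the i.i.d. shocks have a finite moment of some order and a positive density on their convex support. No rank, controllability, irreducibility or differentiability condition is needed. For shocks with independent components the density condition is necessary and sufficient for all such recursions to mix. The result applies to nonparametric multivariate VARCH-models with fewer shocks than assets, and yields uniform consistency of kernel estimators when no stationary density exists.

JEL Classification Numbers: C14, C32.
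Keywords: VARCH-model, absolute regularity, singular innovations, iterated random functions, kernel estimation.

# Chapter 1. Introduction

Cron (1995) studies kernel estimation in the nonparametric VARCH(q,m)-model

$$\eta_i(t)=\epsilon_i(t)\,h_i^{1/2}\big(\eta_1^2(t-1),\dots,\eta_m^2(t-q)\big),\qquad i=1,\dots,m. \tag{1.1}$$

From a contraction condition he derives exponential $\nu$-stability: the solution can be approximated in $L_1$, with exponentially small error, by a function of the last $\tau$ innovations. Much later work proceeds in the same way, e.g. Wu/Shao (2004). This property does not pass to arbitrary measurable transformations of the data, whereas mixing does. One would therefore like to know when contraction gives mixing as well. Andrews (1984) showed that it need not do so for discrete innovations.

Cron's assumptions raise this question in its difficult form, because they require densities only for the *marginals* of $\epsilon(t)$. The $m$ price changes may thus be driven by $k<m$ sources of news. The joint density asserted in his Lemma 3 then need not exist (take $\epsilon_1=\epsilon_2$ and $h_1=h_2$). The conditional law of $\eta(t)$ lives on a surface that moves with the past, and two such laws are typically mutually singular. The same difficulty arises whenever latent volatilities belong to the state.

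We treat the general system

$$X(t)=F(X(t-1),\xi(t)),\qquad t\in\mathbb Z, \tag{1.2}$$

with finite-dimensional state and i.i.d. shocks. Recall that a stationary process $Y$ is geometrically $\beta$-mixing if

$$\beta(n):=E\sup_{B\in\sigma(Y(t),\,t\ge n)}\big|P(B\mid Y(t),t\le0)-P(B)\big|$$

decays exponentially. Suppose that the shocks have a moment of some order and a positive density on their convex support. Our main result is that **every locally Lipschitz, polynomially bounded system 1.2 that contracts on average is geometrically $\beta$-mixing, however degenerate the action of the shocks.** Contraction can be replaced by an attracting equilibrium and a growth bound. The conclusion then holds for the stationary solution reached from that equilibrium.

The earlier results known to us need one of three further ingredients.

- *Nondegenerate conditional laws.* This is the setting of Masry/Tjøstheim (1995). Doukhan/Neumann (2019) require the conditional law of the observation to vary continuously in total variation.
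- *A full-rank controllability condition.* See Meyn/Tweedie (1993, Chapter 7) for smooth maps, Meitz/Saikkonen (2008) for GARCH-models, and Gissler/Durmus/Auger (2024) for locally Lipschitz maps.
- *Algebraic structure.* Mokkadem (1990) and Boussama/Fuchs/Stelzer (2011) treat polynomial and semi-polynomial maps. They avoid a rank condition by working on the algebraic variety generated by the orbit of an attracting point.

The last two papers are closest to ours. Their algebraic structure permits weaker conditions on the shocks, which Chapter 4 shows to be impossible for Lipschitz maps.

A Lipschitz map has no such variety, and no constant rank theorem applies to it. We instead choose a disc of shocks whose image has the largest dimension that the system can produce. Altering earlier shocks moves this image, but by maximality it sweeps out no volume of the next dimension. Stokes' theorem then shows that, away from its boundary, the image does not change as a functional on differential forms. This functional supplies a common component of the transition laws. The choice of a maximal dimension goes back to Mokkadem and to geometric control theory, and the invariance is the homotopy formula for currents (Federer (1969), Section 4.1). In the full-rank case, degree arguments have been used for ergodicity by Durmus/Moulines/Saksman (2020).

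Chapter 2 contains the theory for system 1.2. Chapter 3 applies it to VARCH-models and kernel estimators. The final chapter examines the necessity of the assumptions.

# Chapter 2. Lipschitz recursions

## 2.1 Basic assumptions

**(A.1)** *The $\xi(t)$ are i.i.d. with law $\mu$ on a set $\Xi$, and $E|\xi(t)|^s<\infty$ for some $s>0$. Moreover, one of the following holds.*

*(a) The Borel set $\Xi\subset\mathbb R^k$ is either convex with interior points, or bounded, open and connected. Lebesgue measure on $\Xi$ is absolutely continuous with respect to $\mu$.*

*(b) $\Xi$ is a separable Banach space and $\mu$ is a centred Gaussian measure with support $\Xi$.*

In case (a) the absolutely continuous part of $\mu$ has an a.e. positive density on $\Xi$. A singular part is allowed.

**(A.2)** *The set $\mathcal X\subset\mathbb R^d$ is closed and nonempty. The map $F:\mathcal X\times\Xi\to\mathcal X$ is locally Lipschitz, and $|F(x,e)|\le C(1+|x|+|e|)^p$ for some $C,p$.*

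For $u\in\Xi^n$ let $F_n(x,u)$ be the state reached from $x$ by the shocks $u_1,\dots,u_n$. Being locally Lipschitz, $F_n$ is Lipschitz on a neighbourhood of any compact set. Let $L_n(u)$ be the Lipschitz constant of $F_n(\cdot,u)$ on $\mathcal X$. We use either of two stability conditions. The first is contraction on average.

**(A.3)** *$\int L_N^s\,d\mu^N<1$ for some $N\ge1$ and $s>0$.*

**(A.3\*)** *There are $x^*\in\mathcal X$ and $e^*\in\Xi$ such that $F(x^*,e^*)=x^*$ and $F_n(x,e^*,\dots,e^*)\to x^*$ uniformly on bounded sets. For some $N\ge1$ and $s>0$,*

$$|F_N(x,u)|\le a(u)|x|+b(u),\qquad \int a^s\,d\mu^N<1,\qquad\int b^s\,d\mu^N<\infty .$$

By Jensen's inequality $s$ may always be decreased. We write $P^n(x,\cdot)$ for the law of $F_n(x,\xi(1),\dots,\xi(n))$, and $\|\nu-\nu'\|:=\sup_B|\nu(B)-\nu'(B)|$.

## 2.2 Solution theory

For a Lipschitz map $G$ and a smooth differential form $\omega$, the pull-back $G^*\omega$ is defined almost everywhere by Rademacher's theorem. The first lemma is classical.

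**Lemma 1**
*Let $D\subset\mathbb R^r$, $r\geq1$, be a closed ball and $\omega$ a smooth $r$-form on $\mathbb R^d$.*

*(i) If maps $G_j:D\to\mathbb R^d$ with bounded Lipschitz constants converge uniformly to $G$, then $\int_DG_j^*\omega\to\int_DG^*\omega$.*

*(ii) Let $H:D\times[0,1]\to\mathbb R^d$ be Lipschitz with derivative of rank at most $r$ almost everywhere. If $H(\partial D\times[0,1])$ does not meet the support of $\omega$, then*

$$\int_DH(\cdot,0)^*\omega=\int_DH(\cdot,1)^*\omega .$$

**Proof:**
Under the hypothesis of (i) the $r\times r$ minors of the Jacobian of $G_j$ converge weakly to those of $G$ (Evans (2010), Section 8.2.4). The coefficients of $\omega$, composed with $G_j$, converge uniformly. This gives (i).

For (ii), extend $H$ to a Lipschitz map on $\mathbb R^{r+1}$, mollify it, and apply Stokes' theorem on $D\times[0,1]$. For fine mollifications the lateral boundary contributes nothing. By the weak continuity of minors, the difference of the two integrals equals $\pm\int H^*d\omega$. Since $d\omega$ is an $(r+1)$-form, $H^*d\omega=0$ almost everywhere. ■

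In Lemmata 2 and 3 we assume (A.1), (A.2) and (A.3\*). Put $\Phi_n(u):=F_n(x^*,u)$ and $e_n^*:=(e^*,\dots,e^*)\in\Xi^n$. Then

$$\Phi_j(e^*_j)=x^*,\qquad \Phi_{j+n}(v,u)=F_n(\Phi_j(v),u).$$

Call $v\in\Xi^j$ *$R$-admissible* if it can be joined to $e_j^*$ by a polygonal path in $\Xi^j$ along which $|\Phi_j-x^*|\le R$. Define the compact sets

$$K_R:=\text{closure of }\{\Phi_j(v):\ j\ge1,\ v\in\Xi^j\text{ is $R$-admissible}\}.$$

Let $r$ be the largest integer with the following property: for some $n$ there is an affine map $A$ from a ball around $0\in\mathbb R^r$ into $\Xi^n$ such that $\Phi_n\circ A$ is differentiable at $0$ with derivative of rank $r$. We have $0\le r\le d$. No assumption is made on the value of $r$.

**Lemma 2**
*There are $\delta_0>0$, $n\ge1$ and $c>0$ such that*

$$\|P^n(x,\cdot)-P^n(x',\cdot)\|\le1-c\qquad\text{for all }x,x'\in K_{\delta_0}.$$

**Proof:**
If $r=0$, each $\Phi_j$ is constant on segments, so $K_R=\{x^*\}$ and there is nothing to prove. Let $r\ge1$, and take $n$ and $A$ as in the definition of $r$.

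*Step 1: choice of a disc.* There is an affine map $\Pi:\mathbb R^d\to\mathbb R^r$ with $\Pi(\Phi_n(Ay))=y+o(|y|)$. Hence, on a sufficiently small ball $D=\{|y|\le\delta\}$,

$$|\Pi(\Phi_n(Ay))-y|<\delta/2 .$$

This is the only property of $A$ that we shall use, and it survives small changes of $A$. In case (a) we may therefore assume that $A(D)$ lies in the interior of $\Xi^n$. For convex $\Xi$ this is achieved by passing to $(1-\varepsilon)A+\varepsilon u^\circ$ with an interior point $u^\circ$. In case (b) we may assume that $A$ takes values in the Cameron–Martin space of $\mu^n$, which is dense.

Choose $\delta_0>0$ so small that, for $x\in\mathcal X$ with $|x-x^*|\le\delta_0$ and for $|z|\le\delta_0$, the maps

$$G_{x,z}(y):=F_n(x,Ay+z),\qquad y\in D,$$

are well defined, have a common Lipschitz constant, and satisfy

$$|\Pi(G_{x,z}(y))-y|<\delta/2. \tag{2.1}$$

Then $G_{x,z}(\partial D)$ does not meet the open set $W:=\{w\in\mathbb R^d:|\Pi(w)|<\delta/2\}$. For smooth $r$-forms $\omega$ with compact support in $W$ put

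$$J_{x,z}(\omega):=\int_DG_{x,z}^*\omega .$$

*Step 2: the functional does not depend on the past.* We claim that

$$J_{x,z}=J_{x^*,0}\qquad\text{for all }x\in K_{\delta_0},\ |z|\le\delta_0. \tag{2.2}$$

By Lemma 1(i) it suffices to consider $x=\Phi_j(v)$ with $v$ $\delta_0$-admissible. Join $(e^*_j,0)$ to $(v,0)$ along an admissible path, and then $(v,0)$ to $(v,z)$ by a segment. Let $(v(\tau),z(\tau))$, $0\le\tau\le1$, be an affine parametrization of one straight piece, and put

$$H(y,\tau):=\Phi_{j+n}\big(v(\tau),Ay+z(\tau)\big)=G_{\Phi_j(v(\tau)),z(\tau)}(y).$$

The map $H$ is Lipschitz, and it is the composition of $\Phi_{j+n}$ with an affine map of $r+1$ variables. By the maximality of $r$, its derivative has rank at most $r$ at every interior point where it exists. Moreover, $H(\partial D\times[0,1])$ does not meet $W$. By Lemma 1(ii) the functionals at the two ends of the piece coincide. This proves 2.2.

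*Step 3: the functional is not zero.* Let $\omega_1$ be a smooth $r$-form on $\mathbb R^r$ with integral one and compact support in $\{|y|<\delta/2\}$. Put $\omega_0:=\chi\,\Pi^*\omega_1$, where $\chi$ is smooth, has compact support and equals one on $G_{x^*,0}(D)$. By 2.1 the homotopy $(1-\tau)\Pi(G_{x^*,0}(y))+\tau y$ has norm greater than $\delta/2$ on $\partial D$. Lemma 1(ii) with $d=r$ gives

$$J_{x^*,0}(\omega_0)=\int_D(\Pi\circ G_{x^*,0})^*\omega_1=\int_D\omega_1=1. \tag{2.3}$$

*Step 4: overlap of the transition laws.* Let $x,x'\in K_{\delta_0}$, let $f:\mathbb R^d\to[0,1]$ be smooth, and let $Y$ be uniform on $D$. From 2.2, 2.3 and the common Lipschitz bound we obtain

$$1=J_{x,z}(f\omega_0)+J_{x',z}((1-f)\omega_0)\le C\,E\big\{f(G_{x,z}(Y))+1-f(G_{x',z}(Y))\big\}, \tag{2.4}$$

where $C$ does not depend on $f,x,x',z$.

Let $Z$ be independent of $Y$. In case (a) let it be uniform on $\{|z|\le\delta_0\}$, and in case (b) let its law be $\mu^n$ conditioned on this ball. The law $\nu$ of $AY+Z$ is absolutely continuous with respect to $\mu^n$. This follows from (A.1) in case (a) and from the Cameron–Martin theorem in case (b).

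Average 2.4 over $z=Z$. Then approximate the indicator of a Borel set $B$ by functions $f$, in $L_1$ of both image measures. This gives

$$\nu\{u:F_n(x,u)\in B\}+\nu\{u:F_n(x',u)\notin B\}\ge1/C .$$

By absolute continuity there is $c>0$ such that $\nu(S)\ge1/(2C)$ implies $\mu^n(S)\ge c$. Hence $P^n(x,B)+1-P^n(x',B)\ge c$ for every $B$. ■

**Lemma 3**
*(i) Let $w\in\Xi^l$ be $R'$-admissible. Suppose that $|F_l(x,w)-x^*|\le R'$ for all $x\in\mathcal X$ with $|x-x^*|\le R$. Then $F_l(K_R,w)\subset K_{R'}$.*

*(ii) For every $R$ there are $n_R$ and $c_R>0$ such that $\|P^j(x,\cdot)-P^j(x',\cdot)\|\le1-c_R$ for all $x,x'\in K_R$ and $j\ge n_R$.*

**Proof:**
(i) Let $v\in\Xi^j$ be $R$-admissible. Move from $(e_j^*,e_l^*)$ to $(e^*_j,w)$ along the path for $w$, and then to $(v,w)$ along the path for $v$. This shows that $(v,w)$ is $R'$-admissible. Now take closures.

(ii) By (A.3\*) there is $l$ such that $|F_l(x,e_l^*)-x^*|\le\delta_0/2$ whenever $|x-x^*|\le R$. Let $S$ be the intersection of $\Xi^l$ with a small ball around $e^*_l$. It is convex, and $\mu^l(S)>0$. By continuity every $w\in S$ satisfies the hypotheses of (i) with $R'=\delta_0$, the path being the segment from $e^*_l$ to $w$. Using the same first $l$ shocks for both starting points, we obtain from Lemma 2

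$$\|P^{l+n}(x,\cdot)-P^{l+n}(x',\cdot)\|\le1-c\,\mu^l(S).$$

Further steps cannot increase this distance. ■

Define the Borel function $V(x):=\inf\{R:x\in K_R\}$ and the set $K:=\{V<\infty\}$. Then $V(x^*)=0$, and $F(K\times\Xi)\subset K$ by Lemma 3(i).

**Theorem 1 (Geometric Ergodicity)**
*Under (A.1), (A.2) and (A.3\*) there are an invariant probability $\pi$ and constants $s>0$, $\theta<1$, $C<\infty$ such that $\int V^sd\pi<\infty$ and*

$$\|P^n(x,\cdot)-\pi\|\le C\theta^n(1+V^s(x)),\qquad x\in K. \tag{2.5}$$

*For the stationary Markov solution of 1.2 with marginal law $\pi$, the process $(X(t),\xi(t))$ is geometrically $\beta$-mixing.*

**Proof:**
By (A.1) and (A.2), every $u\in\Xi^l$ is $R$-admissible with $R$ bounded by a polynomial in $|u|$, for each fixed $l$. To see this, use a segment if $\Xi$ is convex, and any polygonal path if $\Xi$ is bounded. Lemma 3(i) and (A.3\*) therefore give

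$$V(F_N(x,u))\le a(u)V(x)+(a(u)+1)|x^*|+b(u)+C(1+|u|)^{p'} .$$

Put $U:=V^s$ with $s\le1$ small. Then $PU(x^*)<\infty$, and there are $\lambda\in(0,1)$ and $M>0$ with

$$P^{jN}U\le\lambda U+M\quad\text{on }K,\qquad j\ge1. \tag{2.6}$$

We conclude by the argument of Hairer/Mattingly (2011). Let $R_1:=4M/(1-\lambda)$. By Lemma 3(ii) there are a multiple $n_1$ of $N$ and $c>0$ such that $Q:=P^{n_1}$ satisfies $\|Q(x,\cdot)-Q(x',\cdot)\|\le1-c$ on $\{U\le R_1\}$.

Put $\kappa:=c/(4M)$ and write $S=U(x)+U(x')$. Let $f$ be bounded and measurable with $|f(x)-f(x')|\le1+\kappa S$ on $K\times K$. A maximal coupling gives

$$|Qf(x)-Qf(x')|\le\|Q(x,\cdot)-Q(x',\cdot)\|+\kappa(\lambda S+2M).$$

For $S\le R_1$ the right side is at most $1-c/2+\kappa\lambda S$. For $S>R_1$ it is at most $1+\kappa S(1+\lambda)/2$. In both cases it is at most $\theta_1(1+\kappa S)$ with a constant $\theta_1<1$. Iteration, starting from functions with values in $[0,1]$, yields

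$$\|P^n(x,\cdot)-P^n(x',\cdot)\|\le\theta_1^{\lfloor n/n_1\rfloor}\big(1+\kappa U(x)+\kappa U(x')\big). \tag{2.7}$$

Take $x=x^*$ and integrate over $x'$ with respect to $P(x^*,\cdot)$. It follows that $P^n(x^*,\cdot)$ is a Cauchy sequence in total variation. Its limit $\pi$ is invariant, and $\int Ud\pi\le M$ by 2.6. Integrating 2.7 with respect to $\pi(dx')$ gives 2.5.

Finally, $(X(t),\xi(t))_{t\ge n}$ is a function of $X(n-1)$ and of shocks that are independent of the process up to time $n-1$. Hence

$$\beta(n)\le\int\|P^{n-1}(x,\cdot)-\pi\|\,\pi(dx), \tag{2.8}$$

which decays exponentially. ■

**Theorem 2 (Mixing of Contractive Recursions)**
*Under (A.1), (A.2) and (A.3), system 1.2 has a unique strictly stationary solution. It is a function of the present and past shocks, and $(X(t),\xi(t))$ is geometrically $\beta$-mixing.*

**Proof:**
By (A.3) there is $u^*\in\Xi^N$ with $L_N(u^*)<1$. The map $F_N(\cdot,u^*)$ has a fixed point $x^*$, which attracts bounded sets uniformly. Also

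$$|F_N(x,u)|\le L_N(u)|x|+L_N(u)|x^*|+|F_N(x^*,u)| .$$

Thus the recursion with map $F_N$ and shocks in $\Xi^N$ satisfies (A.1), (A.2) and (A.3\*). Theorem 1 gives a $P^N$-invariant law $\pi$ such that $\int\|P^{jN}(x,\cdot)-\pi\|\pi(dx)$ decays exponentially in $j$.

By submultiplicativity, $L_{jN}\to0$ in probability. Therefore $P^N$ has only one invariant law. It follows that $\pi P=\pi$, so a stationary solution exists. Any stationary solution satisfies

$$|X(t)-F_{jN}(x^*,\xi(t-jN+1),\dots,\xi(t))|\le L_{jN}\,|X(t-jN)-x^*|\to0$$

in probability. Hence it is unique and a function of the present and past shocks. The right side of 2.8 is nonincreasing in $n$, so it decays exponentially along all integers. ■

The constants in these theorems depend on the model and are not explicit. Convergence in total variation cannot be expected from every point of $\mathcal X$, as the recursion $X(t)=X(t-1)/2$ shows.

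For analytic models the integer $r$ also decides whether a stationary density exists.

**Corollary 1**
*In Theorem 1, let $\mu$ be equivalent to Lebesgue measure on $\Xi\subset\mathbb R^k$, and let each $\Phi_l$ be real analytic on the interior of $\Xi^l$. Then $\pi$ is carried by countably many $r$-dimensional submanifolds and is absolutely continuous with respect to $r$-dimensional Hausdorff measure. It has a Lebesgue density if and only if $r=d$.*

**Proof:**
If $r=0$, then $\pi$ is the point mass at $x^*$. Otherwise take $n$ from Lemma 2, and let $v$ be an interior point of $\Xi^j$ close to $e_j^*$. By 2.2 and 2.3, $J_{\Phi_j(v),0}(\omega_0)=1$. Hence $\Phi_{j+n}$ has rank $r$ at some interior point. Its rank nowhere exceeds $r$, so by analyticity it equals $r$ on an open set of full measure. By the constant rank theorem $P^{j+n}(x^*,\cdot)$ has the two asserted properties. Both pass to limits in total variation. ■

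## 2.3 Examples

In the first three examples the shocks satisfy (A.1) with $\Xi=\mathbb R^k$.

**Example 1:**
Let $X(t)=A(\xi(t))X(t-1)+B(\xi(t))$ with $A$ and $B$ locally Lipschitz and polynomially bounded. If the top Lyapunov exponent is negative, then $E\log L_N<0$ for some $N$, and (A.3) holds for small $s$. The stationarity condition used by Bougerol/Picard (1992) thus already gives geometric $\beta$-mixing. Multivariate threshold GARCH-models with constant correlations are included, although their coefficients are not polynomial in the shocks.

**Example 2:**
The recurrent network $X(t)=\max\{0,AX(t-1)+B\xi(t)+c\}$ with operator norm $\|A\|<1$ is geometrically $\beta$-mixing, whatever the number of units and the rank of $B$.

**Example 3:**
The correlation recursion of Engle (2002) is

$$Q(t+1)=Q_0+a\,z(t)z(t)'+b\,Q(t),\qquad z(t)=R(t)^{1/2}\xi(t).$$

Here $Q_0$ is positive definite and $R(t)$ is the correlation matrix belonging to $Q(t)$. Take the state $(Q(t+1),z(t))$, restricted to $Q\ge Q_0$. Since $|z(t)|^2\le k|\xi(t)|^2$, (A.3\*) holds with $e^*=0$. A geometrically $\beta$-mixing stationary solution therefore exists for all $a\ge0$ and $0\le b<1$.

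**Example 4:**
Consider $dX=g(X)\,dt+B\,dW$, where $g$ is Lipschitz and $\langle g(x)-g(x'),x-x'\rangle\le-c|x-x'|^2$ with $c>0$. By Gronwall's inequality the time-one map is Lipschitz in the initial state and the Brownian path, and $L_1\le e^{-c}$. Case (b) of (A.1) applies. The stationary solution, observed at integer times, is geometrically $\beta$-mixing for every matrix $B$, without a Hörmander condition.

# Chapter 3. VARCH-models with singular innovations

## 3.1 Mixing

We allow for asymmetry and for lagged volatilities. With $y_i(t):=\eta_i(t)|\eta_i(t)|$ and a function $h$ with values in $\mathbb R^m_+$, consider

$$\eta_i(t)=\epsilon_i(t)\sigma_i(t),\qquad \sigma^2(t)=h\big(y(t-1),\dots,y(t-q);\sigma^2(t-1),\dots,\sigma^2(t-q)\big). \tag{3.1}$$

**(A.4)** *$\epsilon(t)=\psi(\xi(t))$, where the shocks satisfy (A.1) and $\psi:\Xi\to\mathbb R^m$ is locally Lipschitz and polynomially bounded. Moreover $E\epsilon_i(t)=0$ and $E\epsilon_i^2(t)=1$.*

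Standardized Gaussian and Student vectors with a correlation matrix of any rank are included. In this section, absolute values of vectors and inequalities between them are taken componentwise. The $A_l$ and $B_l$ are nonnegative $m\times m$ matrices, and $\rho$ is the spectral radius.

**Theorem 3**
*Assume (A.4).*

*(i) Suppose that*

$$|h(y;v)-h(y';v')|\le\sum_{l=1}^q\big(A_l|y_l-y_l'|+B_l|v_l-v'_l|\big),\qquad\rho\Big(\sum_l(A_l+B_l)\Big)<1 .$$

*Then 3.1 has a unique strictly stationary solution, and $(\eta(t),\sigma(t))$ is geometrically $\beta$-mixing.*

*(ii) Suppose instead that $h$ does not involve lagged volatilities, is locally Lipschitz, and satisfies $h(y)\le c+\sum_lA_l|y_l|$ with $\rho(\sum_lA_l)<1$. If $\psi$ has a zero, then 3.1 has a geometrically $\beta$-mixing stationary Markov solution.*

**Proof:**
(i) Let the state consist of $y(t-l)$ and $\sigma^2(t-l)$ for $0\le l<q$. Then (A.2) holds, and $|F(x,e)-F(x',e)|\le M(e)|x-x'|$ with a nonnegative matrix $M(e)$. Its rows for $\sigma^2(t)$ are formed by the $A_l$ and $B_l$. Its row for $y_i(t)$ is $\psi_i^2(e)$ times the row for $\sigma_i^2(t)$. The remaining rows shift the lags.

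Choose $\theta\in(0,1)$ and a positive vector $w$ with $\sum_l(A_l+B_l)w\le\theta^qw$. Let $\tilde w$ have both blocks at lag $l$ equal to $\theta^{-l}w$. Then $\bar M:=EM(\xi(t))$ satisfies $\bar M\tilde w\le\theta\tilde w$, so $\bar M^N\to0$. By independence, $EL_N$ is at most the sum of the entries of $\bar M^N$. Thus (A.3) holds and Theorem 2 applies.

(ii) Let the state consist of the lags of $y$, and let $\psi(e^*)=0$. Then $F(0,e^*)=0$ and $F_q(x,e_q^*)=0$ for every $x$. Moreover $|F(x,e)|\le M(e)|x|+\tilde c(e)$ with $\tilde c$ polynomially bounded. The same calculation gives (A.3\*), and Theorem 1 applies. ■

With $B_l=0$, the condition on $h$ in (i) is implied by the conditions of Cron (1995) for both his symmetric and his asymmetric model. Indeed, a nonnegative companion matrix has spectral radius below one exactly when $\rho(\sum_lA_l)<1$.

## 3.2 Uniform Consistency

Let $h$ be strictly positive and free of lagged volatilities. Put $x(t):=(\eta(t-1),\dots,\eta(t-q))$, and regard $h$ as a function of this vector. The conditional covariances are represented by the locally Lipschitz functions

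$$m_{i,j}(x)=E\{\epsilon_i(t)\epsilon_j(t)\}\,h_i^{1/2}(x)h_j^{1/2}(x).$$

**(K.1)** *The kernel $\mathcal K$ is nonnegative and continuous, is positive on $\{|u|\le1\}$, vanishes outside $\{|u|\le2\}$, and has an integrable Fourier transform.*

Define $\hat m_{i,j,T}:=\hat g_T/\hat f_T$, where

$$\hat g_T(x):=\frac1T\sum_{t=1}^T\eta_i(t)\eta_j(t)\,\mathcal K\Big(\frac{x-x(t)}{\gamma_T}\Big),\qquad\hat f_T(x):=\frac1T\sum_{t=1}^T\mathcal K\Big(\frac{x-x(t)}{\gamma_T}\Big).$$

**Theorem 4 (Uniform Consistency)**
*Let the data be generated by a stationary solution from Theorem 3, with $h$ as above and $E\epsilon_i^4(t)<\infty$ for all $i$. Assume (K.1), $\gamma_T\to0$ and $p_T\sqrt T\to\infty$. For fixed $C_0$ put*

$$D_T:=\{x:\ |x|\le C_0,\ P(|x(t)-x|\le\gamma_T)\ge p_T\}.$$

*Then*

$$\sup_{x\in D_T}|\hat m_{i,j,T}(x)-m_{i,j}(x)|=O_P\Big(\gamma_T+\frac1{p_T\sqrt T}\Big).$$

**Proof:**
We use the Fourier argument of Bierens (1983). For $|x|\le C_0$ and large $T$, a factor $\phi_t:=1_{\{|x(t)|\le C_0+1\}}$ can be inserted into both sums. Let $w_t$ be $\phi_t$ or $\phi_t\eta_i(t)\eta_j(t)$.

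The variable $w_t\exp(\mathrm iv'x(t))$ is the sum of a bounded measurable function of $x(t)$ and a martingale difference with bounded variance. Both bounds are uniform in $v$. By Theorem 3, its sample mean therefore has variance $O(1/T)$ uniformly in $v$. Fourier inversion of $\mathcal K$ gives

$$E\sup_{|x|\le C_0}\big(|\hat g_T-E\hat g_T|+|\hat f_T-E\hat f_T|\big)=O(T^{-1/2}).$$

On $D_T$ we have $E\hat f_T\ge cp_T$ and $|E\hat g_T-m_{i,j}E\hat f_T|\le C\gamma_TE\hat f_T$. Division by $\hat f_T$ proves the assertion. ■

No stationary density is needed. On a bounded set where small balls of radius $\gamma$ have probability at least $c\gamma^{d_0}$, the bandwidth condition is $\gamma_T^{d_0}\sqrt T\to\infty$. Thus the local dimension $d_0$ takes the place of $qm$.

# Chapter 4. Necessity of the assumptions

We first show that for independent shocks the condition on $\mu$ is exact.

**Lemma 4**
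*Let $\zeta(t)$ be i.i.d., bounded, discrete and nondegenerate. Then the stationary solution of $X(t)=\frac12X(t-1)+\zeta(t)$ is not strongly mixing.*

**Proof:**
The law of $X(0)$ has no atoms. Otherwise let $\mathcal A$ be the finite set of its largest atoms. For every atom $c$ of $\zeta(t)$, the recursion forces $2(\mathcal A-c)\subset\mathcal A$, and hence equality. This cannot hold for two different values of $c$.

Write $X(n)=2^{-n}X(0)+S$, where $S$ is discrete and independent of $X(0)$. In terms of characteristic functions,

$$\operatorname{Cov}\big(e^{\mathrm ivX(n)},e^{\mathrm iv2^{-n}X(0)}\big)=\varphi_S(v)\big(1-|\varphi_X(2^{-n}v)|^2\big).$$

The function $\varphi_S$ is almost periodic with $\varphi_S(0)=1$. Hence $|\varphi_S|>3/4$ on a set of positive lower density. By Wiener's theorem, $|\varphi_X(2^{-n}v)|^2<1/3$ on a set of density one. For every $n$ the covariance therefore exceeds $1/2$ in modulus for some $v$. Under strong mixing it would tend to zero uniformly in $v$. ■

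**Theorem 5 (The Exact Condition on the Shocks)**
*Let $\xi(t)\in\mathbb R^k$ be i.i.d. with a finite moment of some order, and let its components be independent with nondegenerate laws $\mu_1,\dots,\mu_k$. Let $I_j$ be the convex hull of the support of $\mu_j$, and $\Xi=I_1\times\dots\times I_k$. The following are equivalent.*

*(i) For each $j$, the absolutely continuous part of $\mu_j$ has an a.e. positive density on $I_j$.*

*(ii) The stationary solution of every system satisfying (A.2) and (A.3) is geometrically $\beta$-mixing.*

*(iii) For every bounded Lipschitz function $g$, the stationary solution of $X(t)=\frac12X(t-1)+g(\xi(t))$ is strongly mixing.*

**Proof:**
Theorem 2 shows that (i) implies (ii), and (ii) implies (iii).

If (i) fails for some $j$, the interior of $I_j$ contains a compact set $G$ of positive Lebesgue measure with $\mu_j(G)=0$. Let $g(e)$ be the Lebesgue measure of $G\cap(-\infty,e_j]$. This function is bounded and Lipschitz. It is constant on each of the countably many components of the complement of $G$, so $g(\xi(t))$ is discrete. The two unbounded components have positive probability and give different values. By Lemma 4, (iii) fails. ■

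Lipschitz continuity in the shocks cannot be weakened to Hölder continuity of any order below one. Apply Lemma 4 to $g(\xi(t))$, where $\xi(t)$ is Gaussian and $g$ is a Cantor function of that order. The finite dimension of the state is also essential, since $X(t)=(2^{-j}\xi(t-j))_{j\ge0}$ solves a linear contraction in $\ell_2$ and retains its entire past.

**Example 5:**
Smooth marginal densities, as assumed by Cron (1995), do not suffice for mixing. Let $m=2$, $q=1$ and $\epsilon_1=\epsilon_2=\epsilon$. Let $\epsilon$ have a smooth symmetric density and variance one, with $\epsilon^2$ lying in $[\frac12,\frac34]$ or in $[\frac54,\frac32]$, each with probability $\frac12$. In 1.1 put

$$h_1=1,\qquad h_2(u)=1+a\,g(u_1)+a\,\chi(u_1,u_2).$$

Here $g$ and $\chi$ are smooth, nonnegative and compactly supported. The function $g$ is $0$ on the first interval and $1$ on the second, and $\chi=u_2/u_1$ on $[\frac12,\frac32]\times[\frac12,3]$. For small $a\in(0,\frac13]$ all of Cron's model assumptions hold, and the stationary solution satisfies

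$$\frac{\eta_2^2(t)}{\eta_1^2(t)}=\frac1{1-a}+\sum_{j\ge1}a^jg(\epsilon^2(t-j)).$$

A single observation reveals all earlier digits $g(\epsilon^2(t-j))$. The process is not strongly mixing.

Finally, contraction cannot be replaced in Theorem 2 by exponential $\nu$-stability, even for Gaussian shocks and a Lipschitz map.

**Example 6:**
Let $\Sigma$ be the dyadic solenoid, i.e. the set of sequences $(\theta_0,\theta_1,\dots)$ on the unit circle with $\theta_{j+1}^2=\theta_j$. Give it the metric $\varrho(\theta,\theta')=\sum_j4^{-j}|\theta_j-\theta_j'|$. Define

$$(R_\tau\theta)_j:=e^{2\pi\mathrm i\tau2^{-j}}\theta_j,\qquad S\theta:=(\theta_0^2,\theta_0,\theta_1,\dots).$$

The map $\iota(\theta)=(\theta_0,\sum_{j\ge1}4^{-j}\theta_j)$ is a bi-Lipschitz embedding of $\Sigma$ into $\mathbb R^4$. Indeed, if $\theta_0=\theta_0'$, the first differing coordinates are opposite, which gives $\varrho(\theta,\theta')\le2|\iota(\theta)-\iota(\theta')|$. The general case reduces to this one by a rotation $R_\tau$ with $|\tau|\le|\theta_0-\theta'_0|$.

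Let $f$ be Lipschitz with $f(x+1)=f(x)+2$ and $f=0$ on $[0,\frac34]$. Put $g(e^{2\pi\mathrm ix}):=f(x)-2x$ and

$$F(\theta,e):=R_{g(\theta_0)+e}\,S\theta .$$

With standard normal shocks, (A.1) and (A.2) hold on $\mathcal X=\iota(\Sigma)$.

Consider two trajectories driven by the same shocks. At each step, with conditional probability bounded away from zero, both zeroth coordinates fall into the arc on which $f$ is constant. They then agree from the next step on, and each further step makes one more coordinate agree. The expected distance thus decays exponentially, uniformly in the starting points. Consequently the backward iterates converge to a stationary solution that is exponentially $\nu$-stable.

On the other hand,

$$\theta_{j+1}(t)=\theta_j(t-1)\exp\big\{2\pi\mathrm i\,2^{-j-1}\big(g(\theta_0(t-1))+\xi(t)\big)\big\},$$

so $E|\theta_{j+n}(n)-\theta_j(0)|\le C2^{-j}$ for all $n$. For $j\ge1$, adding one to $\xi(t-j+1)$ changes the sign of $\theta_j(t)$. Hence $|E\theta_j(t)|\le\|N(0,1)-N(1,1)\|<\frac12$. For a fixed large $j$, the covariance of $\theta_{j+n}(n)$ and $\theta_j(0)$ therefore has modulus at least $\frac12$ for every $n$. The solution is not strongly mixing.
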